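# Which Markets Make Storage Sharing Efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that share electricity storage must agree on how to pay each other. Kalathil, Wu, Poolla and Varaiya showed that a spot market leads them to the socially optimal investment when their demands satisfy an alignment condition. Without it, a pure equilibrium need not exist.

Would another market do as well? Could a better one remove the condition? We answer both questions for all settlement rules that depend only on daily net positions, balance the budget, and keep unit prices between the off-peak and peak tariffs. Demands have a joint density and may be dependent. Up to null sets, the spot market is the only anonymous rule with an efficient equilibrium for every aligned demand law. No anonymous rule has one for every law. Indeed, under any rule and for a Baire-generic law, every efficient equilibrium has a residual claimant: a firm that almost surely pays exactly the cost it adds to the collective. Billing firms incrementally in a fixed order provides such a firm, and yields an efficient equilibrium for every law.

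## I. Settling Accounts for Shared Storage

One firm has energy left in its battery. Its neighbor has run out. What should the neighbor pay? The answer determines how much storage each of them buys.

Kalathil *et al.* [1] propose the competitive price. Energy trades at the peak tariff when the collective is short, and at the off-peak tariff otherwise. Firms anticipate their influence on this price, yet their equilibrium investment is efficient. Existence is guaranteed when demands are *aligned*, meaning that each firm's conditional expected demand rises with total demand.

### A. Settlement Options

The authors of [1] mention bilateral trades, auctions and bulletin boards as other possible arrangements. A collective could also post a fixed internal price, or divide each day's bill by the Shapley value. We ask which rules support efficient investment when the designer does not know the demand statistics.

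### B. Challenges

The spot price is discontinuous, so we cannot assume that rules are smooth. The investment games are nonconvex, and some firms may buy no storage. Finally, all firms face the same storage price. We therefore cannot vary their private costs, which is the usual way to show that efficiency requires marginal payments.

### C. Our Research Contributions

For the rules and demand laws of Section II, we prove the following.

- *Uniqueness of the Spot Market:* It is the only anonymous rule, up to null sets, with an efficient equilibrium for all aligned laws.
- *Need for a Residual Claimant:* Under any rule, for a generic law, efficiency requires one firm to pay exactly its marginal bill.
- *Impossibility:* Every anonymous rule fails on an open dense set of laws. With four or more firms, so does every core-selecting rule.
- *Uniform Loss:* One finite list of smooth laws forces a common positive loss on all these rules, even in mixed equilibrium.
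- *Efficiency without Alignment:* Incremental billing works for every law. With two firms, nothing else does.

### D. Related Work

Wang *et al.* extend the spot market to multi-tier tariffs, again under alignment conditions [2]. Chakraborty *et al.* treat storage sharing as a cooperative game [3]. Fabi *et al.* impose axioms directly on energy sharing prices and study operation by price-taking prosumers [4].

The closest results concern inventory transshipment. Rudi *et al.* study coordinating linear prices for two locations [5], and Hu *et al.* show that these need not exist [6]. Anupindi *et al.* obtain coordination through transfers built from the centralized solution [7]. Huang and Sošić compare dual prices with fixed prices [8]. These works examine particular contracts, often with transport costs. We have no transport costs, and consider every measurable rule that meets our axioms.

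Holmström identified the conflict between budget balance and efficiency in teams [9]. Hatfield *et al.* tie efficient investment under arbitrary investment costs to marginal rewards [10]. Gopalakrishnan *et al.* characterize the sharing rules that guarantee pure equilibria in finite resource games [11]. Our Lemma 2 is a dimension count in the spirit of Dubey [12]. Incremental and ordered cost sharing are known devices [13], [14]. We know of no earlier counterpart to Theorems 1–4.

## II. Problem Formulation

We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. For a vector $z$, let $z_c=\sum_k z_k$ and $|z|=\sum_k|z_k|$. "Almost everywhere" (a.e.) refers to Lebesgue measure.

We use the model of [1]. There are $n\ge2$ firms. The peak and off-peak tariffs are $\pi_h$ and $\pi_\ell$, and ideal storage costs $\pi_s$ per unit per day. Put $\pi_\delta=\pi_h-\pi_\ell>0$, and fix
$$p=\pi_s/\pi_\delta\in(0,1).$$
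The firms simultaneously choose capacities $C_k\ge0$, which they charge off-peak. Firm $k$ has random peak demand $X_k$. Its *net position* is $z_k=X_k-C_k$.

A *rule* is a map $t:\mathbb R^n\to\mathbb R^n$. It bills firm $k$ the amount $\pi_\ell z_k+\pi_\delta t_k(z)$. We assume throughout:

- **A.1** *Demand:* $X$ has a density $f$ on $(0,\infty)^n$ and a finite mean.
- **A.2** *Metering:* $t$ is a Borel function of $z$. It may be tailored to $n$ and the prices, but not to $f$.
- **A.3** *Budget balance:* $\sum_k t_k(z)=z_c^+$.
- **A.4** *Price band:* $t_k(z)$ lies between $0$ and $z_k$.

By A.3, the firms together pay $\pi_h$ for a collective deficit and are credited $\pi_\ell$ for unused energy. By A.4, each firm trades at an average price in $[\pi_\ell,\pi_h]$.

The expected daily cost of firm $k$ is $\pi_\ell\mathbb E[X_k]+\pi_\delta J_k(C)$, where
$$J_k(C)=pC_k+\mathbb E[t_k(X-C)].$$
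We write $J_k^f$ when the law matters. The social cost is
$$\sum_kJ_k(C)=W(C_c),\qquad W(s)=ps+\mathbb E[(X_c-s)^+].$$
A profile $C$ is *efficient* if $C_c$ minimizes $W$, that is, if $\Pr(X_c>C_c)=p$. In particular, $C=0$ is never efficient. *Equilibrium* means pure Nash equilibrium unless we say otherwise.

A rule is *anonymous* if permuting the positions permutes the bills in the same way. It is *core-selecting* if no group ever gains by settling on its own:
$$\sum_{k\in S}t_k(z)\le\Big(\sum_{k\in S}z_k\Big)^+\quad\text{for all } S \text{ and } z.$$
The spot market of [1] has both properties. It is the rule
$$t^{\rm spot}_k(z)=z_k\mathbf 1\{z_c>0\}.$$

Let $\mathcal D$ be the set of laws satisfying A.1. It is a complete metric space under the weighted total variation distance
$$\|f-g\|=\int(1+|x|)\,|f(x)-g(x)|\,dx.$$

## III. Main Results: With Alignment

A law is *aligned* if $\mathbb E[X_k\mid X_c]=\mu_k(X_c)$ for nonnegative, nondecreasing functions $\mu_k$ on $(0,\infty)$ with $\sum_k\mu_k(\beta)=\beta$. This is the condition of [1], stated without derivatives.

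**Theorem 1.** *An anonymous rule has an efficient equilibrium for every aligned law if and only if it equals $t^{\rm spot}$ a.e.*

**Remark 1.** Sufficiency is due to [1]. Our proof of necessity uses only smooth laws with $\mu_k'\ge1/(2n)$. It follows that the jump in the spot price cannot be smoothed away: every continuous anonymous rule fails for some aligned law. This includes the daily Shapley value, and any fixed internal price with pro rata rationing. □

## IV. Main Results: No Alignment

### A. The Residual Claimant

The *marginal bill* of firm $k$ is the amount it adds to the collective's bill:
$$M_k(z)=z_c^+-(z_c-z_k)^+.$$
The positions that can arise under capacities $C$ form the set
$$\Omega(C)=\{z: z_j>-C_j\text{ for all }j\}.$$
Firm $k$ is a *residual claimant at $C$* if $C_k>0$ and $t_k=M_k$ a.e. on $\Omega(C)$. The other firms then pay, in total, exactly what they would pay if $k$ were absent.

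**Theorem 2.** *For every rule there is a dense $G_\delta$ set $\mathcal R\subset\mathcal D$ such that, for each law in $\mathcal R$, every efficient equilibrium has a residual claimant.*

The proof has two parts. First-order conditions force a weighted average of the firms' marginal incentives to equal the social one. Second-order conditions then force all the weight onto one firm. The next example shows why the second part is needed.

**Example 1.** For $n=2$ and $0<a<1$, let
$$t_1=\frac{z_c^+-(az_1+z_2)^+}{1-a},\qquad t_2=\frac{(az_1+z_2)^+-az_c^+}{1-a}.$$
Then $\partial_1J_1+a\,\partial_2J_2=(1+a)W'$ for every law. So any equilibrium in which both firms invest is efficient, although neither firm is a residual claimant. However, $t_2$ has a concave kink along $z_c=0$. A little probability concentrated near that line destroys the equilibrium. □

### B. Anonymous and Core-Selecting Rules

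**Theorem 3.** *Suppose that $t$ is anonymous, or that $n\ge4$ and $t$ is core-selecting. Then the laws for which $t$ has an efficient equilibrium form a closed, nowhere dense subset of $\mathcal D$.*

**Example 2.** The core-selecting case is false for $n=3$. Let $t_3=M_3$ and, for $\{i,j\}=\{1,2\}$,
$$t_i=\begin{cases}\max\{z_i,-z_j^+\}&\text{if }z_3>0,\\ (z_i-z_j^-)^+&\text{if }z_3\le0.\end{cases}$$
Checking signs gives A.3, A.4 and $M_k\le t_k\le z_k^+$. For three firms these inequalities describe the core. Each $J_k$ is continuous and is convex in $C_k$, and large capacities are dominated. Hence an equilibrium exists [15].

Now impose the open condition $\Pr(X_1+X_2>1)<p<\Pr(X_c>2)$. For $i=1,2$, the slope of $t_i$ in $z_i$ is a.e. at most $\mathbf 1\{X_1+X_2>C_i\}$. So $C_1,C_2<1$ in equilibrium, and firm 3 then raises the total to an efficient level. □

### C. A Uniform Loss

**Theorem 4.** *Let $\mathcal U\subset\mathcal D$ be nonempty and open. There are $\delta>0$ and finitely many smooth, compactly supported laws in $\mathcal U$ with the following property. For every rule covered by Theorem 3, under at least one of these laws, every pure or mixed equilibrium satisfies*
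$$\mathbb E[W(C_c)]\ge\min W+\delta.$$

**Remark 2.** The list of laws is chosen before the rule. The constant $\delta$ depends on $n$, $p$ and $\mathcal U$, and our proof does not estimate it. □

## V. Joining in Order

Number the firms, for instance by date of entry. The *incremental rule* is
$$t_k(z)=(z_1+\dots+z_k)^+-(z_1+\dots+z_{k-1})^+.$$
It satisfies A.2–A.4, and $t_n=M_n$.

**Theorem 5.**

*(a) For every law, the equilibria of the incremental rule are exactly the profiles with*
$$\Pr(X_1+\dots+X_k>C_1+\dots+C_k)=p,\qquad k=1,\dots,n.$$
*At least one exists, and all are efficient.*

*(b) If $n=2$, a rule with an efficient equilibrium for every law equals one of the two incremental rules a.e.*

Part (a) is elementary. It rests on the observation in [1, Sec. VI] that the optimal total capacity cannot fall when a firm joins. Since $t_k\le z_k^+$, no firm is worse off in equilibrium than it would be alone. A newcomer placed last changes no incumbent's cost function. The drawback is unequal treatment: firm 1 gains nothing from sharing.

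## VI. Market Implementation

An aggregator that can rely on alignment, and must treat firms alike, is led to the spot market. One that cannot rely on alignment can use a fixed order. The order may be drawn by lot, but the timing matters. A single public draw before investment gives an efficient equilibrium for every law. A fresh draw each day gives the Shapley rule in expectation, which fails even for some aligned laws.

Our results have limits. They do not cover rules that use reports, are calibrated to the demand law, or observe $X$ and $C$ separately. Our counterexamples use dependent demands. Genericity refers to the metric of Section II, in which sharply concentrated perturbations can be small. For $n\ge3$, we do not list all rules that work for every law.

## Appendix: Proofs

### A. Preliminaries

Call a law *smooth* if its density, extended by zero, is a Schwartz function on $\mathbb R^n$. Let $\mathcal D_0$ consist of the smooth laws with compact support in $(0,\infty)^n$. It is dense in $\mathcal D$. For a set $K$ of profiles, let $\mathcal E_K$ be the set of laws with an efficient equilibrium in $K$. We use four facts.

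**(P1)** For smooth $f$, the function $J_k^f(C)=pC_k+\int t_k(z)f(z+C)\,dz$ is $C^\infty$. Derivatives of the integral fall on $f$.

**(P2)** By A.4, $|J_k^f(C)-J_k^g(C)|\le(1+|C|)\|f-g\|$. With (P1), this makes $J_k$ jointly continuous in $(f,C)$. So $\mathcal E_K$ is closed when $K$ is compact.

**(P3)** By A.3 and A.4, $t_k(X-C)\ge-(X_c-X_k)$. Zero capacity costs at most $\mathbb E[X_k]$. Hence capacities above $\mathbb E[X_c]/p$ are strictly dominated.

**(P4)** Capacity $c$ costs firm $j$ at most $pc+\mathbb E[(X_j-c)^+]$. So at an equilibrium with $C_j=0$,
$$\mathbb E[X_j-t_j(X-C)]\ge c\,(\Pr(X_j>c)-p)\quad\text{for all }c>0.$$

For $C\ne0$, let $A=\{k:C_k>0\}$ be its *active set*, and put $m=|A|$. The *face* of $C$ consists of all profiles with the same active set.

Let $d_k=M_k-t_k$. Both terms lie between $0$ and $z_k$, so $|d_k|\le|z_k|$. A *relation at $C$* is a vector $\lambda\in\mathbb R^A$ such that
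$$\sum_{k\in A}\lambda_k\int d_k\,\partial_k\Phi=0\quad\text{for all }\Phi\in C_c^\infty(\Omega(C)).\tag{1}$$
By mollification, (1) also holds for Lipschitz $\Phi$ with compact support in $\Omega(C)$.

A relation that is a probability vector is called the *weights* of $C$. Since $\partial_kM_k=\mathbf 1\{z_c>0\}$, weights satisfy
$$\sum_{k\in A}\lambda_k\int t_k\,\partial_k\Phi=-\int_{z_c>0}\Phi.\tag{2}$$

**Lemma 1.**

*(a) If $C$ has a nonzero relation, then it has weights, and they are unique.*

*(b) Firm $k\in A$ is a residual claimant at $C$ if and only if $C$ has weights equal to the unit vector $e_k$.*

*(c) If $t$ is anonymous and $C$ has weights, then they are uniform on $A$.*

*Proof.* (a) We show that no relation has entries of both signs. This suffices, because the difference of two distinct probability vectors has both signs.

Put $\Gamma=z_c^+-\sum_kM_k=-\sum_kd_k$. This function is continuous. It is nonnegative because $M_k\le z_k\mathbf 1\{z_c>0\}$. On $z_c=0$ it equals $\sum_kz_k^-$.

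Suppose a relation $\lambda$ has both signs, and let $T$ be its support. Put $L(z)=\sum_{k\in T}z_k/\lambda_k$, and choose $r>0$ with $r|\lambda_k|<C_k$ on $T$. Let $b$ be a smooth probability density in the coordinates outside $T$, with compact support in $(0,\xi)^{n-|T|}$. Omit $b$ if $|T|=n$. Apply (1) to
$$\Phi=(r-L)^+\,b\prod_{k\in T}\min\{1,(\lambda_kz_k)^+/\epsilon\}.$$
Since $|d_k|\le|z_k|$, derivatives of the product contribute $O(\epsilon)$. Letting $\epsilon\to0$ gives
$$\int_{z_T\in\Sigma}b\sum_{k\in T}d_k=0,\qquad \Sigma=\{z_T:\lambda_kz_k>0\text{ on }T,\ L<r\}.$$
Here $\sum_{k\in T}d_k=-\Gamma+O(\xi)$. Letting $\xi\to0$ gives $\int_\Sigma\Gamma(z_T,0)\,dz_T=0$. But the open set $\Sigma$ contains a point with coordinate sum zero, and $\Gamma>0$ there. This is a contradiction.

(b) If the weights are $e_k$, then $\partial_kd_k=0$ as a distribution on the product set $\Omega(C)$. So $d_k$ agrees a.e. with a function of the other coordinates. Since $z_k$ can be arbitrarily small and $|d_k|\le|z_k|$, this function vanishes a.e. The converse is immediate.

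(c) Let $C'_k=\min_{j\in A}C_j$ on $A$, and $C'_k=0$ elsewhere. The weights of $C$ are also weights of $C'$. Permutations of $A$ preserve $\Omega(C')$, so by anonymity they carry weights of $C'$ to weights of $C'$. Uniqueness gives the claim. □

**Lemma 2.** *Suppose $C^0\neq0$ has no weights. There are a compact neighborhood $K$ of $C^0$ in its face and laws $g_0,\dots,g_m\in\mathcal D_0$ with the following property. For every smooth law $f$ and a.e. $a\in[0,\infty)^{m+1}$, the normalization of $f+\sum_ia_ig_i$ is not in $\mathcal E_K$. In particular, $\mathcal E_K$ is nowhere dense.*

*Proof.* Define $F^f(C)\in\mathbb R^{m+1}$ by
$$F_0^f=\int(p-\mathbf 1\{z_c>0\})f(z+C)\,dz,\qquad F_k^f=\int d_k(z)\,\partial_kf(z+C)\,dz\quad(k\in A).$$
This is linear in $f$ and smooth in $C$. For a law $f$, we have $F_0^f=W'$ and $F_k^f=W'-\partial_kJ_k$. So $F^f$ vanishes at every efficient equilibrium in the face.

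The vectors $F^g(C^0)$, $g\in\mathcal D_0$, span $\mathbb R^{m+1}$. Otherwise, since $\mathcal D_0$ spans the test functions on the orthant, some $(\lambda_0,\lambda)\ne0$ satisfies
$$\lambda_0(p-\mathbf 1\{z_c>0\})=\sum_{k\in A}\lambda_k\partial_kd_k$$
as distributions on $\Omega(C^0)$. On $(0,\infty)^n$, A.3 and A.4 give $t_k=z_k=M_k$. Thus $\lambda_0=0$, and $\lambda$ is a nonzero relation. Lemma 1(a) then gives weights, a contradiction.

Choose the $g_i$ and $K$ so that the matrix $G(C)$ with columns $F^{g_i}(C)$ is invertible near $K$. An efficient equilibrium $C\in K$ for the perturbed law forces $a=-G(C)^{-1}F^f(C)$. This places $a$ in a smooth image of an $m$-dimensional set, which is null in $\mathbb R^{m+1}$. Finally, $\mathcal E_K$ is closed, and taking $a$ small shows that its complement is dense. □

### B. Proof of Theorem 1

**Sufficiency.** We include a short proof of this result of [1]. Let $Q$ be an efficient total, and put $C_j^*=\mu_j(Q)$. Suppose firm $k$ deviates so that the total becomes $s$. Its cost in the spot market is
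$$W(s)-p\sum_{j\ne k}C_j^*-\sum_{j\ne k}\mathbb E\big[(\mu_j(X_c)-\mu_j(Q))\mathbf 1\{X_c>s\}\big].$$
The choice $s=Q$ minimizes $W$ and maximizes each expectation. So $C^*$ is an efficient equilibrium.

**Necessity.** Fix $\rho>0$.

*Step 1: test laws.* Let $U$ be an exchangeable random point of the unit simplex, with a smooth density compactly supported in the relative interior. Let $R=\rho e^{\sigma Z}$, where $\sigma>0$ and $Z$ is an independent standard normal. The law $f_\sigma$ of $RU$ is smooth. Its density is $r_\sigma(x_c)q(x)$, where $r_\sigma$ is the density of $R$. The function $q$ depends only on the law of $U$, and is smooth away from the origin.

Cover the nonzero profiles without weights by countably many sets $K$ from Lemma 2. List the associated laws as $g_1,g_2,\dots$, using a separate block of indices for each $K$. Draw independent $a_i$ uniformly from $[0,c_i]$, and let $\tilde f$ be the normalization of $f_\sigma+\sum_ia_ig_i$. If the $c_i>0$ are small enough, then $\tilde f$ is smooth and $\|\tilde f-f_\sigma\|\le\sigma$. Its conditional means have the form
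$$\mu_k(\beta)=\frac{\beta/n+\sum_ia_iu_{ik}(\beta)}{1+\sum_ia_iu_{i0}(\beta)},\qquad u_{ik}\in C_c^\infty(0,\infty).$$
Decreasing the $c_i$ further ensures $\mu_k'\ge1/(2n)$ everywhere. So $\tilde f$ is aligned, and $\mu_k(\beta)\ge\beta/(2n)$.

By Lemma 2 and Fubini's theorem, almost surely $\tilde f$ lies in none of the sets $\mathcal E_K$. Fix such a law. By hypothesis it has an efficient equilibrium $C$. This profile has weights, and they are uniform on $A$ by Lemma 1(c). As $\sigma\to0$, we have $X_c\to\rho$ in probability, so $C_c\to\rho$.

*Step 2: shortage days.* Put $v_k=z_k-t_k$, which lies between $0$ and $z_k$. On $\Omega(C)\cap\{z_c>0\}$, A.3 gives $\sum_kv_k=0$, and (2) gives $\sum_{k\in A}\partial_kv_k=0$.

Let $B(z)=\prod_kb_k(z_k)$, where $0\le b_k\in C_c^\infty(-C_k,\infty)$, and $z_kb_k'(z_k)\le0$ for $k\in A$. Let $\eta$ be smooth and nondecreasing, and zero on a neighborhood of $(-\infty,0]$. Testing against $\eta(z_c)B(z)$ gives
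$$\sum_{k\in A}\int\eta\,v_k\,\partial_kB-\sum_{j\notin A}\int\eta'B\,v_j=0.$$
We have $v_k\partial_kB\le0$ for $k\in A$. For $j\notin A$ we have $z_j>0$, so $v_j\ge0$. Hence each integrand vanishes a.e. Varying $B$ and $\eta$ shows that $t=z$ a.e. on $\Omega(C)\cap\{z_c>0\}$.

*Step 3: every firm invests when $\sigma$ is small.* Take $\sigma$ small enough that $C_c\in I=(\rho/2,2\rho)$. The total discount of the inactive firms is
$$V=\sum_{j\notin A}v_j=\sum_{j\notin A}z_j-z_c^++\sum_{k\in A}t_k.$$
It satisfies $0\le V(X-C)\le X_c$.

For $\eta\in C_c^\infty(I)$, apply (2) to $\Phi(z)=\eta(x_c)q(x)$, where $x=z+C$. On the relevant compact set, $t$, $q$ and $\nabla q$ are bounded. Therefore
$$\Big|\int\eta'(\beta)\sum_{k\in A}\mathbb E[t_k(\beta U-C)]\,d\beta\Big|\le L_0\|\eta\|_1,$$
with $L_0$ independent of $\sigma$ and $C$. So $\beta\mapsto\mathbb E[V(\beta U-C)]$ agrees a.e. on $I$ with an $(L_0+2)$-Lipschitz function. By Step 2, it vanishes for a.e. $\beta>C_c$. It follows that
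$$\mathbb E_{\tilde f}[V(X-C)]\le\sigma+(L_0+2)\,\mathbb E|R-C_c|+\mathbb E[R\,\mathbf 1\{R\notin I\}]\longrightarrow0.$$

Choose $c>0$ such that $\rho U_j\ge2c$ almost surely for every $j$. If some firm $j$ is inactive, (P4) gives $\mathbb E_{\tilde f}[V(X-C)]\ge c(\Pr(X_j>c)-p)$. This bound tends to $c(1-p)>0$. So all firms are active for small $\sigma$. Fix such a $\sigma$.

*Step 4: surplus days.* On $\Omega(C)\cap\{z_c<0\}$ we now have $\sum_kt_k=0$ and $\sum_k\partial_kt_k=0$. Test against $\eta(z_c)B(z)$, with $0\le\eta\in C_c^\infty(-\infty,0)$. This gives $\sum_k\int\eta\,t_k\,\partial_kB=0$. Every integrand is nonpositive, so $t=0$ a.e. on this set. Thus $t=t^{\rm spot}$ a.e. on $\Omega(C)$.

*Step 5: the sets $\Omega(C)$ fill the space.* Lowering $C_k$ keeps all positions in $\Omega(C)$. So we may compute $\partial_kJ_k(C)$ from the left using the spot rule:
$$0=\partial_kJ_k(C)=p-\Pr(X_c>C_c)+\tilde f_c(C_c)\big(C_k-\mu_k(C_c)\big).$$
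Here $\tilde f_c>0$ is the density of $X_c$. Efficiency gives $C_k=\mu_k(C_c)\ge\rho/(4n)$. Hence $t=t^{\rm spot}$ a.e. on $(-\rho/(4n),\infty)^n$. Let $\rho\to\infty$. □

### C. Proof of Theorem 2

**Lemma 3.** *Suppose $C^0$ has weights $\lambda$ with $\max_k\lambda_k<1$. Then $\mathcal E_K$ is nowhere dense for some compact neighborhood $K$ of $C^0$ in its face.*

*Proof.* We add a thin layer of probability at the efficient total. It will violate a first- or second-order condition at every efficient profile in $K$.

*Step 1: the layer.* Relabel so that $A=\{1,\dots,m\}$, where $m\ge2$. Use the coordinates
$$s=z_c,\qquad y=(z_2,\dots,z_m),\qquad w=(z_{m+1},\dots,z_n).$$
For $k\in A$ we have $\partial_k=\partial_s+D_k$, where $D_1=0$ and $D_k=\partial/\partial y_k$ for $k\geq 2$. Define the bounded open set
$$Y=\Big\{y:y_k>-C_k^0\text{ for }2\le k\le m,\ \sum_ky_k<C_1^0\Big\}.$$

Fix a probability density $\phi\in C_c^\infty(\mathbb R)$ with $\phi(0)>0$ and $\int_0^\infty\phi=p$. For $0<\sigma<1$, let $b_\sigma$ be a smooth probability density with compact support in $(0,\sigma^2)^{n-m}$, omitted if $m=n$. For $\psi\in C_c^\infty(Y)$, put
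$$h_\sigma^\psi(z)=\sigma^{-1}\phi(s/\sigma)\,\psi(y)\,b_\sigma(w),\qquad \alpha_k^\sigma(\psi)=\sigma\int t_k\,\partial_sh_\sigma^\psi.$$
For small $\sigma$, $h_\sigma^\psi$ is supported in $\Omega(C^0)$. The functional $\alpha_k^\sigma$ is linear, and A.4 gives
$$|\alpha_k^\sigma(\psi)|\le c_0\|\psi\|_1,\tag{3}$$
with $c_0$ independent of $\sigma$ and $\psi$.

Suppose $\psi$ is a probability density, $K$ is small, and $Q$ is the total of some profile in $K$. For small $\sigma$,
$$g(x)=h_\sigma^\psi\big(x-C^0-(Q-C_c^0)e_1\big)$$
is a law in $\mathcal D_0$. Under $g$, we have $\Pr(X_c>Q)=p$, and $X_c$ has positive density near $Q$.

For $C\in K$ with $C_c=Q$, we have $g(z+C)=h_\sigma^{\psi_C}(z)$, where
$$\psi_C(y)=\psi\big(y+(C_k-C_k^0)_{2\le k\le m}\big).$$
We keep $K$ small enough that these translates are supported in a fixed compact subset of $Y$. The estimates below are uniform over such $Q$ and $C$.

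*Step 2: the layer breaks an optimality condition.* There are two cases.

*Case (i).* For some $k\in A$ and some probability density $\psi\in C_c^\infty(Y)$, $\alpha_k^\sigma(\psi)$ does not tend to zero as $\sigma\to0$. Use this $\psi$. By (P1),
$$\sigma\,\partial_kJ_k^g(C)=\alpha_k^\sigma(\psi_C)+O(\sigma).$$
By (3), we can shrink $K$ and find $c>0$ so that, along a sequence $\sigma\to0$,
$$|\partial_kJ_k^g(C)|\ge c/\sigma.\tag{4}$$

*Case (ii).* Otherwise, by linearity, $\alpha_k^\sigma$ tends to zero on every function in $C_c^\infty(Y)$, for every $k\in A$. Fix any probability density $\psi\in C_c^\infty(Y)$. Write $h=h_\sigma^{\psi_C}$ and
$$\kappa_k=\sigma\int t_k\,\partial_s^2h,\qquad\omega_k=\alpha_k^\sigma(D_k\psi_C).$$
By (3), each $|\omega_k|$ is as small as we wish once $K$ and then $\sigma$ are small. Expanding $(\partial_s+D_k)^2$ gives
$$\sigma\,\partial_k^2J_k^g(C)=\kappa_k+2\omega_k+O(\sigma).$$

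On the support of $h$, A.3 and A.4 give $\sum_{k\in A}t_k=s^++O(\sigma^2)$. Also $\|\partial_s^2h\|_1=O(\sigma^{-2})$ and $\int s^+\partial_s^2h=\phi(0)/\sigma$. Hence
$$\sum_{k\in A}\kappa_k=\phi(0)+O(\sigma).$$
Applying (2) to $\Phi=\partial_sh$ gives
$$\sum_{k\in A}\lambda_k(\kappa_k+\omega_k)=\phi(0).$$

Choose $\Lambda$ with $\max_k\lambda_k<\Lambda<1$. The last three displays yield
$$\sum_{k\in A}(\Lambda-\lambda_k)\,\sigma\,\partial_k^2J_k^g(C)=-(1-\Lambda)\phi(0)+\sum_{k\in A}(2\Lambda-\lambda_k)\omega_k+O(\sigma).$$
The coefficients on the left are positive. So there is $c>0$ such that, for small $K$ and all small $\sigma$,
$$\min_{k\in A}\partial_k^2J_k^g(C)\le-c/\sigma.\tag{5}$$

*Step 3: perturbing a law.* Fix $K$ from the case that applies. Let $f\in\mathcal D_0\cap\mathcal E_K$, and let $Q$ be the total of one of its efficient equilibria in $K$. For $0<\epsilon<1$, put $\tilde f=(1-\epsilon)f+\epsilon g$. Then $Q$ is the only efficient total for $\tilde f$, and
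$$J_k^{\tilde f}=(1-\epsilon)J_k^f+\epsilon J_k^g.$$
The first two derivatives of $J_k^f$ are bounded on $K$. By (4) or (5), we can choose $\sigma$ so that every $C\in K$ with $C_c=Q$ has an active firm $k$ with $\partial_kJ_k^{\tilde f}\ne0$ or $\partial_k^2J_k^{\tilde f}<0$. Thus $\tilde f\notin\mathcal E_K$.

We have $\|\tilde f-f\|=O(\epsilon)$ uniformly in $\sigma$, and $\mathcal D_0$ is dense. So the closed set $\mathcal E_K$ has dense complement. □

Now let $C^0\ne0$ have no residual claimant. By Lemma 1(b), either Lemma 2 or Lemma 3 applies to it. Countably many of the resulting neighborhoods $K_i$ cover all such profiles. By Baire's theorem, $\mathcal R=\mathcal D\setminus\bigcup_i\mathcal E_{K_i}$ is a dense $G_\delta$ set, and it has the required property. □

### D. Proof of Theorem 3

The set in question is closed by (P2) and (P3). By Theorem 2, it suffices to show that no equilibrium $C$ has a residual claimant. Suppose firm $k$ is one.

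First suppose $A=\{k\}$. Almost surely, the other firms have positive positions and $\sum_{j\ne k}t_j=\sum_{j\ne k}z_j$. By A.4, $t_j=X_j$ for each of them. This contradicts (P4) for small $c$. So there is another active firm $j$.

If $t$ is anonymous, Lemma 1 says that the weights equal $e_k$ and are uniform on $A$. This is impossible.

Now let $t$ be core-selecting, with $n\ge4$. Choose two more firms $i,l$, and take $0<2\epsilon<\min\{C_k,C_j\}$. Define $z^0$ by
$$(z_k^0,z_j^0,z_i^0,z_l^0)=\epsilon(-2,-1,1,1),$$
with all other coordinates zero. This point lies in the closure of $\Omega(C)$. Approach it through points at which $t_k=M_k$, and pass to a subsequence along which the bills converge to some $\tau$.

Then $\tau_k=M_k(z^0)=-\epsilon$. By A.3 and A.4, $\tau_j+\tau_i+\tau_l=\epsilon$. The core inequalities give
$$\tau_j+\tau_i\le0,\qquad\tau_j+\tau_l\le0,\qquad\tau_k+\tau_i+\tau_l\le0.$$
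Their sum reads $\epsilon\le0$, a contradiction. □

### E. Proof of Theorem 4

Write $t_k=\theta_kz_k$, with $\theta\in L^\infty(\mathbb R^n;[0,1]^n)$. Budget balance, anonymity and the core inequalities, imposed a.e., are each weak-\* closed conditions. An a.e. solution becomes an exact one if we substitute the spot rule on a permutation-invariant Borel null set. So the rules of Theorem 3, modulo null sets, form a weak-\* compact metrizable set $\Theta$.

Fix $f\in\mathcal D_0$. The map $C\mapsto z_kf(z+C)$ is continuous into $L^1$, so $J_k^f$ is jointly continuous in $(\theta,C)$. By (P3), we may restrict capacities to $[0,\mathbb E[X_c]/p]$. A game with continuous costs on compact intervals has a mixed equilibrium [15]. By continuity, the pairs consisting of a rule and one of its mixed equilibria form a compact set, with weak convergence of strategies. Therefore
$$\Delta_f(\theta)=\min_{\text{mixed equilibria}}\mathbb E[W(C_c)]-\min W$$
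is attained and is lower semicontinuous in $\theta$.

Laws in $\mathcal D_0$ with a unique efficient total are dense. To obtain one, mix in a small amount of a law in $\mathcal D_0$ whose total demand has positive density exactly on a long interval. By Theorem 3, for each $\theta$ there is such a law $f\in\mathcal U$ with no efficient pure equilibrium.

A mixed equilibrium with zero loss under this $f$ would have constant $C_c$. The capacities are independent, so each would be constant, and the equilibrium would be pure. Hence $\Delta_f(\theta)>0$.

The open sets $\{\theta:\Delta_f(\theta)>\delta\}$, for $f\in\mathcal U\cap\mathcal D_0$ and $\delta>0$, therefore cover $\Theta$. Take a finite subcover and the least $\delta$ that occurs in it. □

### F. Proof of Theorem 5

(a) Put $S_k=X_1+\dots+X_k$, $s_k=C_1+\dots+C_k$, and $W_k(s)=ps+\mathbb E[(S_k-s)^+]$, with $S_0=s_0=0$. Then
$$J_k=W_k(s_k)-W_{k-1}(s_{k-1}).$$
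So firm $k$ minimizes the convex function $W_k$ over $s\ge s_{k-1}$. Its derivative $p-\Pr(S_k>s)$ is continuous and tends to $p>0$.

We have $W_1'(0)<0$. For $k\ge2$, if $\Pr(S_{k-1}>s_{k-1})=p$, then $S_k\ge S_{k-1}$ gives $W_k'(s_{k-1})\le0$. In either case, the best responses are exactly the points $s_k\ge s_{k-1}$ with $\Pr(S_k>s_k)=p$, and at least one exists. Induction on $k$ gives the description of the equilibria. The condition for $k=n$ is efficiency.

(b) Fix $L>0$. Choose a law in the set $\mathcal R$ of Theorem 2 with
$$\Pr\big(X\in(2L,3L)^2\big)>\max\{p,1-p\}.$$
Let $C$ be an efficient equilibrium, let $k$ be a residual claimant, and let $j$ be the other firm. By A.3, $t_j=z_j^+$ a.e. on $\Omega(C)$. So for every $c\ge0$,
$$pC_j+\mathbb E[(X_j-C_j)^+]=J_j(C)\le pc+\mathbb E[(X_j-c)^+].$$
Thus $\Pr(X_j>C_j)=p$, which gives $2L<C_j<3L$. Efficiency gives $C_c>4L$, so $C_k>L$.

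Hence $t$ agrees a.e. on $(-L,\infty)^2$ with the incremental rule that places $k$ last. One of the two values of $k$ occurs for arbitrarily large $L$, and the claim follows. □
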